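\documentclass[a4paper,reqno,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EW}{\mathbb{E}}
\newcommand{\eul}{\mathrm{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title[A Nagaev formula for multilinear chaos]{A Nagaev formula for multilinear chaos in Pareto-type random variables with finite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the tails of the absolute value of a homogeneous multilinear chaos of any fixed order. The variables are i.i.d.\ and standardized, with regularly varying tails of index $-\alpha<-2$ and infinite $\alpha$-th moment. The formula is asymptotically exact at levels large compared with the standard deviation, uniformly in the dimension and the coefficients. For polynomials containing powers up to $m$ of independent variables with tails at most $s^{-\alpha}$, $\alpha>2m$, we prove a Fuk--Nagaev inequality. If the tails are of exact order $s^{-\alpha}$, it can be reversed, up to constant factors and an arbitrarily small change of level in the Gaussian term.
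\end{abstract}

\maketitle

\section{Introduction}

A sum of heavy-tailed random variables with finite variance becomes large either through a Gaussian fluctuation or through one big summand. Let $X_1,X_2,\ldots$ be i.i.d.\ with mean $0$, variance $1$, a finite moment of some order greater than $2$, and a right tail which is regularly varying of index $-\alpha<-2$. Let $G_1,G_2,\ldots$ be independent standard Gaussian variables, independent of the $X_i$. A theorem of A.\,V.~Nagaev, cf.\ \cite[Theorem 1.9]{Nag}, states that
\[
\PP(X_1+\ldots+X_n>t)\sim\PP(\sqrt n\,G_1>t)+n\,\PP(X_1>t)
\]
as $n\to\infty$, uniformly in $t\ge\sqrt n$. Weighted sums are treated in \cite{PSZW}.

Much less is known for a multilinear chaos of order $d$, that is, for $f(X)$ with
\begin{equation}\label{eq:f}
f(x)=\sum_{S\subset[n],\,|S|=d}a_Sx_S,\qquad x_S:=\prod_{i\in S}x_i,\qquad \sigma^2:=\sum_Sa_S^2>0,
\end{equation}
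where $[n]:=\{1,\ldots,n\}$. Suppose that the $X_i$ are independent and centered with $\PP(|X_i|\ge s)\le s^{-\alpha}$ for $s\ge1$, where $\alpha>2$. Buterus and Sambale \cite[Proposition 6]{BS} proved that
\begin{equation}\label{eq:BS}
\PP(|f(X)|\ge t)\le C_{d,\alpha}(\sigma/t)^\alpha\log^d(t/\sigma),\qquad t\ge C_{d,\alpha}\sigma.
\end{equation}
They also gave a version for polynomials containing powers of the $X_i$. They left open how to obtain bounds with a Gaussian regime and with finer norms of the coefficients, as in the inequalities of Fuk--Nagaev and Hanson--Wright.

The main result of this note, Theorem \ref{thm:exact}, replaces \eqref{eq:BS} by an asymptotic identity. Let the $X_i$ be i.i.d.\ and standardized, let $\PP(|X_1|>s)$ be regularly varying of index $-\alpha<-2$, and let $\EW|X_1|^\alpha=\infty$, as is the case for Pareto tails. Writing $\partial_I:=\prod_{i\in I}\partial/\partial x_i$, we show that
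\begin{equation}\label{eq:main}
\PP(|f(X)|>t)\sim\sum_{I\subset[n]}\PP\big(|X_I\,\partial_If(G)|>t\big)\qquad\text{as }t/\sigma\to\infty,
\end{equation}
\emph{uniformly in $n$ and in the coefficients}. The term $I=\emptyset$ is the tail of the Gaussian chaos. In each other term, the product of the variables in $I$ is large and all remaining variables are replaced by Gaussian ones. No smallness of individual coefficients or influences is assumed.

Our second result, Theorem \ref{thm:FN}, is a non-asymptotic Fuk--Nagaev inequality for arbitrary polynomials, under the tail assumptions of \cite{BS}. It comes with a corresponding lower bound when the tails are of exact order $s^{-\alpha}$. We also identify the optimal powers of the logarithm in both tail bounds of \cite{BS}.

Let us compare this with earlier work. Multilevel bounds for polynomials are known for Gaussian \cite{Lat}, sub-Gaussian \cite{AW} and sub-exponential variables \cite{GSS}. Two-sided moment estimates hold for log-convex tails \cite{KL} and under regular moment growth \cite{Mel}. Passing from such estimates to sharp tail bounds uses moments of all orders, which do not exist here. For a \emph{fixed} polynomial in heavy-tailed variables, tail asymptotics were studied by Kifer and Varadhan \cite{KV}, and for a fixed multiple stable integral by Samorodnitsky and Szulga \cite{SS}. For fixed $f$, only the terms $|I|=d$ in \eqref{eq:main} matter. Giraudo \cite{Gir} proved deviation inequalities for $U$-statistics of any order under finitely many moments. These are upper bounds without a Gaussian term. We know of no earlier formula for $d\ge2$ which is exact uniformly in the coefficients.

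Section 2 provides the truncation and approximation arguments. In Section 3 we state and prove the two theorems, and we discuss quadratic forms.

\section{Truncation and Gaussian approximation}

Throughout, $C$ and $c$ are positive constants which may change at each occurrence and never depend on $n$ or on the coefficients. The symbol $\asymp$ denotes two-sided bounds with such constants.

\subsection{Moment inequalities}

To cover powers of the variables, we work with arrays $z=(z_{i,k})_{i\le n,k\le m}$ with rows $z_i\in\mathbb{R}^m$. A \emph{multi-index} is a vector $\kappa\in\{0,\ldots,m\}^n$ whose support has at most $d$ elements. We put $z_\kappa:=\prod_{i\in\supp\kappa}z_{i,\kappa_i}$, and we write $\kappa\preceq\lambda$ if $\lambda$ agrees with $\kappa$ on $\supp\kappa$. Polynomials of order at most $d$ and the norms of their slices are given by
\[
Q(z)=\sum_\lambda a_\lambda z_\lambda,\qquad c_\kappa:=\Big(\sum_{\lambda\succeq\kappa}|a_\lambda|^2\Big)^{1/2},\qquad\sigma:=c_0.
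\]
Each multi-index has at most $2^d$ predecessors, so that
\begin{equation}\label{eq:slices}
\sum_{\lambda\succeq\kappa}c_\lambda^2\le2^dc_\kappa^2.
\end{equation}
For $m=1$ we identify multi-indices with subsets of $[n]$. For $f$ as in \eqref{eq:f}, this gives $c_I^2=\sum_{S\supset I}a_S^2=\EW[\partial_If(G)^2]$.

\begin{lemma}\label{lem:ros}
Let $Z_1,\ldots,Z_n$ be independent centered random vectors in $\mathbb{R}^m$ with $\EW Z_{i,k}^2\le B$, and put $Y_\kappa:=c_\kappa|Z_\kappa|$. For $r\ge2$ and $\delta\in(0,\infty]$,
\[
\EW\big[|Q(Z)|^r\ind_{\{\max_\kappa Y_\kappa\le\delta\}}\big]\le C_{d,m,r,B}\sum_\kappa\EW(Y_\kappa\wedge\delta)^r.
\]
\end{lemma}

For $\delta=\infty$ this is a Rosenthal inequality of the type found in \cite{GLZ}. Together with \eqref{eq:slices}, it gives
\begin{equation}\label{eq:hyp}
\|Q(Z)\|_{L^r}\le C_{d,m,r,B}\,\sigma\,\max_{i,k}\big(1\vee\|Z_{i,k}\|_{L^r}\big)^d.
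\end{equation}
The proof iterates Burkholder's good-$\lambda$ argument \cite{Bur}. Martingale inequalities are iterated in a similar way in \cite{Gir}. We need to keep the indicator on the left-hand side.

\begin{proof}
We may assume $\sigma\le\delta<\infty$. Let $Q_j:=\EW[Q(Z)\mid Z_1,\ldots,Z_j]$, and let $\Omega_j$ be the event that $Y_\kappa\le\delta$ for all $\kappa$ supported in $[j]$. These events decrease in $j$, and
\[
Q^*:=\max_{0\le j\le n}|Q_j|\ind_{\Omega_j}
\]
is bounded. We prove the claimed bound for $\EW(Q^*)^r$ by induction on $d$, allowing coefficients in any Euclidean space. The case $d=0$ is trivial.

Write $Q_j-Q_{j-1}=\sum_kZ_{j,k}D_{j,k}$, where $D_{j,k}$ is a polynomial of order at most $d-1$ in $Z_1,\ldots,Z_{j-1}$. Set
\[
s_j^2:=\sum_{i\le j}\sum_k|D_{i,k}|^2,\qquad U:=\max_js_j\ind_{\Omega_j},\qquad V:=\max_{j,k}|Z_{j,k}D_{j,k}|\ind_{\Omega_j}.
\]
Let $u>0$ and $0<\eps\le1/m$, and let $\mu$ be the first $j$ with $|Q_j|\ind_{\Omega_j}>u$. Since $s_j$ is predictable,
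\[
N_j:=\sum_{i\le j}\ind_{\{i>\mu,\ s_i\le\eps u\}}(Q_i-Q_{i-1})
\]
is a martingale with $\EW|N_n|^2\le mB\eps^2u^2\,\PP(Q^*>u)$. Suppose that $Q^*>3u$ and $\sigma\vee U\vee V\le\eps u$. Then $\mu\ge1$ and $|Q_\mu|\le u+m\eps u\le2u$. At an index $j$ where $Q^*$ is attained, we get $|N_j|=|Q_j-Q_\mu|>u$. By Doob's inequality,
\[
\PP(Q^*>3u,\ \sigma\vee U\vee V\le\eps u)\le mB\eps^2\,\PP(Q^*>u).
\]
Integrating against $ru^{r-1}\,\mathrm{d}u$ and taking $\eps$ small yields $\EW(Q^*)^r\le C(\sigma^r+\EW U^r+\EW V^r)$.

The vector $D=(D_{j,k})_{j,k}$ is a polynomial of order at most $d-1$ whose slice norms do not exceed those of $Q$. Its conditional expectation given $Z_1,\ldots,Z_j$ has the $D_{i,k}$, $i\le j$, among its components. Hence $U\le D^*$, and the induction hypothesis bounds $\EW U^r$.

For $V$, we bound the maximum of the $r$-th powers by their sum and condition on $Z_j$ in the summand with index $(j,k)$. The slice norm of the polynomial $Z_{j,k}D_{j,k}$ at $\kappa$ is at most $|Z_{j,k}|c_{\kappa+ke_j}$, where $e_j$ is the $j$-th unit vector. By induction,
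\[
\EW\big[|Z_{j,k}D_{j,k}|^r\ind_{\Omega_j}\big]\le C\sum_{\kappa}\EW(Y_{\kappa+ke_j}\wedge\delta)^r,
\]
where $\kappa$ is supported on at most $d-1$ points of $[j-1]$. On summing over $j$ and $k$, every multi-index appears at most once.
\end{proof}

\subsection{Heavy-tailed arrays}\label{sec:arrays}

The following setting covers both theorems. Let $(Z_i,W_i)$, $i\le n$, be independent pairs with $Z_i\in\mathbb{R}^m$ centered and $W_i\ge1$. Put $W^\kappa:=\prod_iW_i^{\kappa_i}$. We assume that there are constants $B\ge1$ and $2<q<q'<\beta$, with $q\le3$, such that
\begin{equation}\label{eq:H}
|Z_{i,k}|\le BW_i^k,\qquad B^{-1}u^{-\beta}\le\frac{\PP(W^\kappa\ge us)}{\PP(W^\kappa\ge s)}\le Bu^{-q'}\quad(u,s\ge1,\ \kappa\ne0).
\end{equation}
Constants may now depend on $d,m,B,q,q',\beta$. In particular, $\EW(W^\kappa)^q\le C$ and $\EW|Z_i|^q\le C$. By $G$ we denote a centered Gaussian array which is independent of $(Z,W)$ and has the same covariance as $Z$.

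Let $Q$ be real-valued with $a_0=0$ and $0<\sigma\le1$. Multi-indices with $c_\kappa=0$ are always omitted. Define
\[
F_\kappa:=c_\kappa W^\kappa,\quad \pi_\kappa:=\PP(F_\kappa\ge1),\quad M:=\max_{\kappa\ne0}F_\kappa,\quad J:=\sum_{\kappa\ne0}\pi_\kappa,\quad\tau:=\max_{\kappa\ne0}c_\kappa.
\]
For $\kappa\ne0$, \eqref{eq:H} bounds $\PP(F_\kappa\ge u)$ by $Bu^{-\beta}\pi_\kappa$ if $u\le1$ and by $Bu^{-q'}\pi_\kappa$ if $u\ge1$. By integration, for $u\in(0,1]$ and $r>\beta$,
\begin{equation}\label{eq:F}
\begin{split}
\PP(F_\kappa\ge u)+\EW\big[F_\kappa^q\ind_{\{F_\kappa\ge u\}}\big]&\le Cu^{-\beta}\pi_\kappa,\\
\EW(F_\kappa\wedge u)^r&\le C_ru^{r-\beta}\pi_\kappa.
\end{split}
\end{equation}
Moreover, $B^{-1}c_\kappa^\beta\le\pi_\kappa\le Bc_\kappa^q$, so that by \eqref{eq:slices},
\begin{equation}\label{eq:Jtau}
c\tau^\beta\le J\le C\tau^{q-2}.
\end{equation}
We write $O(\tau^\infty)$ for a quantity bounded by $C_N\tau^N$ for every $N$. By \eqref{eq:Jtau}, it is negligible compared with $J$ as $\tau\to0$. Finally, put
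\begin{gather*}
L:=\tau^{-1/(6d+12)},\qquad\rho:=L^{1-q/2},\\
\bar Z_i:=Z_i\ind_{\{|Z_i|\le L\}}-\EW\big[Z_i\ind_{\{|Z_i|\le L\}}\big],\qquad R:=Q(Z)-Q(\bar Z).
\end{gather*}

\begin{proposition}\label{prop:trunc}
In this setting, the following holds for all $h\ge\sqrt\rho$.
\begin{enumerate}[label=(\alph*)]
\item We have $\|R\|_{L^2}\le C\rho$. Moreover, there is a constant $r\ge2\beta+1$ such that
\[
\PP(|R|>h,\ M\le\delta)\le C(\tau+h^{-r}\delta^{r-\beta})J\qquad\text{for all }\delta\in[\rho,1].
\]
\item For all $t\ge0$,
\[
\PP(|Q(\bar Z)|>t+h)\le(1+C\sqrt\tau)\,\PP(|Q(G)|>t)+O(\tau^\infty).
\]
The same is true with $\bar Z$ and $G$ interchanged.
\end{enumerate}
\end{proposition}

Part (b) is a version with relative error of the Lindeberg argument behind the invariance principle of Rotar' \cite{Rot} and Mossel, O'Donnell and Oleszkiewicz \cite{MOO}.

\begin{proof}
(a) Regard $\tilde Q(x,y):=Q(x+\rho y)-Q(x)$ as a polynomial in the rows $(x_i,y_i)\in\mathbb{R}^{2m}$. Each $a_\lambda$ gives rise to at most $2^d$ coefficients $a_\lambda\rho^j$, where $j\ge1$ counts the $y$-factors. So the coefficients of $\tilde Q$ have Euclidean norm at most $C\rho$. We have $R=\tilde Q(\bar Z,(Z-\bar Z)/\rho)$. The rows of this array are independent and centered. Their variances are bounded, because
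\[
\EW|Z_i-\bar Z_i|^2\le\EW\big[|Z_i|^2\ind_{\{|Z_i|>L\}}\big]\le C\rho^2.
\]
Thus \eqref{eq:hyp} gives $\|R\|_{L^2}\le C\rho$.

Consider a non-zero multi-index of $\tilde Q$ which arises from $\kappa$ and has $j\ge0$ $y$-factors. Its slice norm is at most $2^{d/2}\rho^jc_\kappa$. Since $|\bar Z_{i,k}|$ and $|Z_{i,k}-\bar Z_{i,k}|$ are at most $CW_i^k$, the corresponding variable $Y$ of Lemma \ref{lem:ros} is at most $CF_\kappa$. Lemma \ref{lem:ros} with $C\delta$ in place of $\delta$, and \eqref{eq:F}, give
\[
\EW\big[|R|^r\ind_{\{M\le\delta\}}\big]\le C_r(\rho^r+\delta^{r-\beta}J).
\]
Choose $r\ge2\beta+1$ so large that $\rho^{r/2}\le\tau^{\beta+1}$. The claim follows from Markov's inequality and \eqref{eq:Jtau}.

(b) It suffices to take $h=\sqrt\rho$. Then $Lh\ge L^{3/4}$. The covariance matrix of $\bar Z_i$ is dominated by that of $Z_i$, and their traces differ by at most $C\rho^2$. We may therefore write $G=\bar G+G'$ with independent centered Gaussian arrays, where $\bar G$ has the covariance of $\bar Z$ and $\EW|G_i'|^2\le C\rho^2$. Applying \eqref{eq:hyp} with arbitrarily large exponents to $\tilde Q(\bar G,G'/\rho)$, we get
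\begin{equation}\label{eq:GG}
\PP(|Q(G)-Q(\bar G)|>h/2)=O(\tau^\infty).
\end{equation}

For $s\in\mathbb{R}$ let $\psi(x):=(1+\eul^{-L(x-s)})^{-1}$. This function satisfies
\[
|\psi'''|\le L^3\psi\le L^3,\qquad \psi(x+y)\le\eul^{L|y|}\psi(x).
\]
Put $S_i:=Q(\bar Z_1,\ldots,\bar Z_i,\bar G_{i+1},\ldots,\bar G_n)$ and $b_i:=\EW\psi(S_i)$. We can write
\[
S_i=U+\langle\bar Z_i,D\rangle,\qquad S_{i-1}=U+\langle\bar G_i,D\rangle,
\]
with $(U,D)$ independent of $(\bar Z_i,\bar G_i)$. Let $v_i^2:=\sum_{\lambda:\lambda_i\ne0}a_\lambda^2$, so that $v_i\le\sqrt m\,\tau$ and $\sum_iv_i^2\le d$. By \eqref{eq:hyp}, the variable $\Delta:=|\langle\bar Z_i,D\rangle|+|\langle\bar G_i,D\rangle|$ satisfies $\|\Delta\|_{L^p}\le C_pL^dv_i$ for all $p\ge2$.

In the Taylor expansions around $U$, the terms of order at most two have equal expectations. Hence
\[
|b_i-b_{i-1}|\le L^3\,\EW\Big[\Delta^3\sup_{|y|\le\Delta}\psi(U+y)\Big].
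\]
On $\{\Delta\le L^{d+1}v_i\}$ we have $L\Delta\le\sqrt m$, so the supremum is at most $C\min(\psi(S_i),\psi(S_{i-1}))$. The complementary event contributes at most $C_pL^{3d+6-p}v_i^3$, for every $p\ge3$. As $L^{3d+6}\tau=\sqrt\tau$, it follows for every $N$ that
\[
|b_i-b_{i-1}|\le C\sqrt\tau\,v_i^2\big(\min(b_i,b_{i-1})+C_N\tau^N\big).
\]
Consequently, the ratio of $b_n+C_N\tau^N$ and $b_0+C_N\tau^N$ lies between $\eul^{-C\sqrt\tau}$ and $\eul^{C\sqrt\tau}$.

For $|x-s|\ge h/4$, $\psi(x)$ differs from $\ind_{\{x>s\}}$ by at most $\eul^{-Lh/4}=O(\tau^\infty)$. Taking $s=t+3h/4$ and using \eqref{eq:GG}, we obtain the first inequality without absolute values. The choice $s=t+h/4$ gives the interchanged one. It remains to add the inequalities for $Q$ and $-Q$.
\end{proof}

Suppose in addition that $m=1$, $\EW Z_i^2=1$ and $\sigma=1$. The Carbery--Wright inequality \cite[Theorem 8]{CW} gives $\PP(|Q(G)-t|\le h)\le C_dh^{1/d}$ for all $t\in\mathbb{R}$ and $h>0$. Proposition \ref{prop:trunc} with $h=\sqrt\rho$ then yields the invariance principle in the form
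\begin{equation}\label{eq:inv}
\sup_t\big|\PP(|Q(Z)|>t)-\PP(|Q(G)|>t)\big|\le C\tau^c.
\end{equation}

\subsection{Regularity of Gaussian tails}

An exact formula requires us to remove the shift $h$ from Proposition \ref{prop:trunc}(b) at the cost of a small \emph{relative} error. This is where homogeneity is used.

\begin{lemma}\label{lem:gauss}
Let $f$ be as in \eqref{eq:f} and let $G$ be standard Gaussian. Put $\Phi(t):=\PP(|f(G)|>t)$ and $\phi:=\Phi(1)$.
\begin{enumerate}[label=(\alph*)]
\item There is $\theta=\theta_d\in(0,1]$ such that $\Phi(1/4)\le\phi^\theta$ whenever $\sigma$ is small enough in terms of $d$.
\item For each fixed $\gamma>0$, we have $\Phi(1\pm\phi^\gamma)\sim\phi$ as $\sigma\to0$, uniformly in $n$ and the coefficients.
\end{enumerate}
\end{lemma}

The idea that a Hessian with small operator norm yields negative moments of the gradient appears in the work of Herry, Malicet and Poly \cite{HMP} on asymptotically normal chaos. Here we use it on the tail event only, by integration by parts.

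\begin{proof}
All functions are evaluated at $G$. By Lata{\l}a's theorem \cite{Lat}, there are numbers $N_k\ge0$, namely sums of partition norms of the coefficient tensor, such that $\|f\|_{L^p}\asymp\sum_{k=1}^dp^{k/2}N_k$ for all $p\ge2$. The constants depend on $d$ only.

Choose $p$ with $\|f\|_{L^p}=2$. Then $p\to\infty$ as $\sigma\to0$. Moreover, $\|f\|_{L^{2p}}\le C$, and $\|f\|_{L^{cp}}\le1/(4\eul)$ for a suitable $c$. The inequalities of Paley--Zygmund and Markov give
\begin{equation}\label{eq:p}
\eul^{-Cp}\le\phi\le\Phi(1/4)\le\eul^{-cp},
\end{equation}
which proves (a).

For (b), let $G',G''$ be independent copies of $G$. For real $x,y$, the variable $f(G+xG'+yG'')$ has the law of $(1+x^2+y^2)^{d/2}f(G)$. Its coefficient of $xy$ is $\langle\nabla^2f(G)G',G''\rangle$. By polynomial interpolation, this coefficient has $L^p$ norm at most $C$. Given $G$, Jensen's inequality bounds its $L^p$ norm from below by $\|\nabla^2f\|_\op\|G_1\|_{L^p}^2\ge cp\|\nabla^2f\|_\op$. Thus
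\begin{equation}\label{eq:hess}
\big\|\,\|\nabla^2f\|_\op\big\|_{L^p}\le C/p.
\end{equation}
Since $f$ is harmonic and homogeneous, Gaussian integration by parts reads
\begin{equation}\label{eq:ibp}
d\,\EW[fg]=\EW\langle\nabla f,\nabla g\rangle
\end{equation}
for locally Lipschitz $g$ such that $g$ and $\nabla g$ grow at most polynomially.

Put $h:=\phi^\gamma$, $\eta:=\sqrt h$ and $w:=(|f|-1/4)_+/(|\nabla f|^2+\eta)$. Fix an integer $k>\max(1,2/\gamma)$. With $g=\sgn(f)w^k$, \eqref{eq:ibp} gives
\[
\tfrac14\EW w^k\le k\,\EW w^{k-1}+2k\,\EW\big[w^k\|\nabla^2f\|_\op\big].
\]
The event $\{\|\nabla^2f\|_\op\le1/(16k)\}$ contributes at most $\frac18\EW w^k$ to the last term. On its complement we use $w\le|f|/\eta$. By H\"older's inequality and \eqref{eq:hess}, this part is at most $C_k\eta^{-k}(C_k/p)^{p/2}$, which tends to $0$ by \eqref{eq:p}. Hence $\EW w^k\le8k(\EW w^k)^{1-1/k}+o(1)$, and so $\EW w^k\le C_k$. It follows that
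\[
\PP(|f|>1/2,\ |\nabla f|^2\le\eta)\le C_k(8\eta)^k=o(\phi).
\]
Next, take $g=\sgn(f)\min((|f|-1+h)_+,2h)$ in \eqref{eq:ibp}. By H\"older's inequality and \eqref{eq:p},
\[
\EW\big[|\nabla f|^2\ind_{\{1-h<|f|<1+h\}}\big]\le2dh\,\|f\|_{L^p}\Phi(1-h)^{1-1/p}\le Ch\,\Phi(1-h).
\]
As $f(G)$ has no atoms, the last two estimates yield
\[
\Phi(1-h)-\Phi(1+h)\le o(\phi)+C\sqrt h\,\Phi(1-h).
\]
Since $h\to0$, this proves (b).
\end{proof}

\section{Tail estimates for polynomial chaos}

\subsection{Results}

We begin with the multilinear case.

\begin{theorem}\label{thm:exact}
Let $d\ge1$, and let $X_1,X_2,\ldots$ be i.i.d.\ with mean $0$ and variance $1$. Assume that $\PP(|X_1|>s)$ is regularly varying of index $-\alpha$, where $\alpha>2$, and that $\EW|X_1|^\alpha=\infty$. Let $G$ be a standard Gaussian vector independent of $X$. For every $\eps>0$ there is $K$, depending only on $\eps$, $d$ and the law of $X_1$, such that
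\[
1-\eps\le\frac{\PP(|f(X)|>t)}{\sum_{I\subset[n]}\PP(|X_I\,\partial_If(G)|>t)}\le1+\eps
\]
for all $n$, all $f$ as in \eqref{eq:f} and all $t\ge K\sigma$. If $\PP(|X_1|>s)\sim\ell s^{-\alpha}$ for some $\ell>0$, the denominator may be replaced by
\begin{equation}\label{eq:explicit}
\PP(|f(G)|>t)+\frac1{t^\alpha}\sum_{k=1}^d\frac{\ell^k\alpha^{k-1}}{(k-1)!}\sum_{|I|=k}\EW|\partial_If(G)|^\alpha\,\log^{k-1}\Big(\frac t{c_I}\Big).
\end{equation}
\end{theorem}

It may be surprising that the variables outside $I$ can always be replaced by Gaussian ones. The reason is a dichotomy. If some variable $x_j$ has a large influence on $\partial_If$, the term of $I$ is negligible compared with that of $I\cup\{j\}$. Otherwise, the invariance principle applies to $\partial_If$.

To prepare the proof, we scale so that $t=1$ and let $\sigma\to0$. All $o(\cdot)$ terms are uniform in $n$ and the coefficients, but may depend on parameters which we call fixed. We use Section \ref{sec:arrays} with $m=1$, $Q=f$, $Z_i=X_i$ and $W_i=1\vee|X_i|$. Thus $F_I=c_IW_I$ and $\tau\le\sigma\to0$.

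A product of independent non-negative variables with regularly varying tails of index $-\alpha$ again has such a tail \cite{EG}. This applies to
\[
T_k(s):=\PP(W_1\cdots W_k\ge s),\qquad\tilde T_k(s):=\PP(|X_1\cdots X_k|>s).
\]
Potter's bounds \cite[Theorem 1.5.6]{BGT} give \eqref{eq:H} with $q'<\alpha<\beta$. For large $s$ we have $T_k(s)\asymp\tilde T_k(s)$. Indeed, $W_1\cdots W_k=\max_{I\subset[k]}|X_I|$, and $\tilde T_k(s)\ge\PP(|X_I|>s)\,\PP(|X_1|\ge1)^k$ for $I\subset[k]$. By Fatou's lemma,
\begin{equation}\label{eq:fatou}
\liminf_{s\to\infty}T_{k+1}(s)/T_k(s)\ge\EW W_1^\alpha=\infty.
\end{equation}

The variables $\xi_I:=|\partial_If(G)|/c_I$ satisfy $\EW\xi_I^2=1$, and $\|\xi_I\|_{L^p}\le C_p$ by \eqref{eq:hyp}. As $s\to\infty$, the ratio $\tilde T_k(s/x)/\tilde T_k(s)$ tends to $x^\alpha$ uniformly for bounded $x>0$ \cite[Theorem 1.5.2]{BGT}, and it is at most $C(1+x)^\beta$. Conditioning on $\xi_I$ gives a uniform version of Breiman's lemma: for fixed $v>0$ and all $I\ne\emptyset$,
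\begin{equation}\label{eq:breiman}
\PP(|X_I\partial_If(G)|>v)=(1+o(1))\,v^{-\alpha}\,\EW[\xi_I^\alpha]\,\tilde T_{|I|}(1/c_I).
\end{equation}
Let $H(v)$ be the sum of the left-hand sides over $I\ne\emptyset$. Then
\begin{equation}\label{eq:Hv}
H(v)\sim v^{-\alpha}H(1),\qquad H(1)\asymp J.
\end{equation}
The next two lemmas treat the events $\{M\le\delta\}$ and $\{M>\delta\}$. In both, $C$ does not depend on $\delta$. We keep the notation $\Phi,\phi,\theta$ of Lemma \ref{lem:gauss}.

\begin{lemma}\label{lem:nojump}
For fixed $\delta\in(0,1)$,
\[
\big|\PP(|f(X)|>1,\ M\le\delta)-\phi\big|\le C\delta J+o(\phi+J).
\]
\end{lemma}

\begin{proof}
Let $h:=\tau^\zeta$. By \eqref{eq:Jtau}, we can choose the constant $\zeta>0$ so small that $h\ge\sqrt\rho$ and $h^{-2\beta}J^{\theta/2}\to0$. Consider the events
\begin{gather*}
E_1:=\{|R|>h,\ M\le h^2\},\qquad E_2:=\{|R|>1/2,\ M\le\delta\},\\
E_3:=\{|f(\bar X)|>1/2,\ M>h^2\}.
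\end{gather*}
Proposition \ref{prop:trunc}(a) gives $\PP(E_1)=o(J)$ and $\PP(E_2)\le C(\tau+\delta)J$.

We claim that $\PP(E_3)=o(\phi+J)$. By \eqref{eq:F},
\begin{equation}\label{eq:union}
\sum_{I\ne\emptyset}\PP(F_I>h^2)\le Ch^{-2\beta}J.
\end{equation}
If $\phi\ge\sqrt J$, this is $o(\phi)$. Suppose that $\phi<\sqrt J$, and fix $I\ne\emptyset$. Replace the coordinates of $\bar X$ in $I$ by independent copies, and call the resulting vector $\bar X'$. Then
\[
f(\bar X)-f(\bar X')=\sum_{\emptyset\ne I'\subset I}(\bar X_{I'}-\bar X'_{I'})\sum_{S:\,S\cap I=I'}a_S\bar X_{S\setminus I}.
\]
By \eqref{eq:hyp}, given the old and new coordinates in $I$, this difference has $L^p$ norm at most $C_pL^d\tau\le C_p\sqrt\tau$ for all $p\ge2$. Also, $f(\bar X')$ has the law of $f(\bar X)$ and is independent of $(X_i)_{i\in I}$. Proposition \ref{prop:trunc}(b) therefore gives
\begin{align*}
\PP\big(|f(\bar X)|>1/2\mid(X_i)_{i\in I}\big)&\le\PP(|f(\bar X)|>1/3)+O(\tau^\infty)\\
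&\le2\Phi(1/4)+O(\tau^\infty)\le CJ^{\theta/2},
\end{align*}
where the last step uses Lemma \ref{lem:gauss}(a). With \eqref{eq:union}, we get $\PP(E_3)\le Ch^{-2\beta}J^{1+\theta/2}=o(J)$. This proves the claim.

For small $\sigma$ we have $h^2\le\delta$. Outside $E_1\cup E_2\cup E_3$, it then holds that
\[
\{|f(\bar X)|>1+h\}\subset\{|f(X)|>1,\ M\le\delta\}\subset\{|f(\bar X)|>1-h\}.
\]
By Proposition \ref{prop:trunc}(b), it remains to show that $\Phi(1\pm2h)=\phi+o(\phi+J)$. If $\phi^\theta\le J^2$, then $\phi$ and $\Phi(1\pm2h)$ are at most $J^2$ by Lemma \ref{lem:gauss}(a). Otherwise $\phi\ge c\tau^{2\beta/\theta}$. In that case $2h\le\phi^\gamma$ for $\gamma=\zeta\theta/(4\beta)$ and small $\sigma$, and Lemma \ref{lem:gauss}(b) applies.
\end{proof}

\begin{lemma}\label{lem:jump}
For fixed $\delta\in(0,1)$,
\[
\big|\PP(|f(X)|>1,\ M>\delta)-H(1)\big|\le C\delta J+o(J).
\]
\end{lemma}

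\begin{proof}
Below, $I$ and $I'$ are non-empty. Let $\tau_I:=\max_{j\notin I}c_{I\cup\{j\}}/c_I\le1$, with $\tau_I:=0$ if $|I|=d$.

\emph{Step 1: sets with an influential variable are negligible.} Fix $\eta>0$. If $\tau_I\ge\eta$, there is $j\notin I$ with $\pi_{I\cup\{j\}}\ge T_{|I|+1}(1/(\eta c_I))$, whereas $\pi_I=T_{|I|}(1/c_I)$. Since $c_I\le\sigma\to0$, regular variation and \eqref{eq:fatou} give $\pi_I=o(\pi_{I\cup\{j\}})$, uniformly in $I$. A set arises as $I\cup\{j\}$ in at most $d$ ways, so $\sum_{I:\tau_I\ge\eta}\pi_I=o(J)$. As $\eta$ is arbitrary,
\begin{equation}\label{eq:lowinf}
\sum_I\tau_I^s\,\pi_I=o(J)\qquad\text{for each fixed }s>0.
\end{equation}

\emph{Step 2: nested sets are rarely large together.} By \eqref{eq:slices}, $\sum_{I'\supsetneq I}c_{I'}^q\le2^d\tau_I^{q-2}c_I^q$. Fix $u\in(0,1]$, and apply Markov's inequality to $F_{I'}^q$ given $(X_i)_{i\in I}$. With \eqref{eq:F} and \eqref{eq:lowinf}, we obtain
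\begin{equation}\label{eq:nested}
\sum_I\sum_{I'\supsetneq I}\PP(F_I>u,\ F_{I'}>u)\le Cu^{-q}\sum_I\tau_I^{q-2}\,\EW\big[F_I^q\ind_{\{F_I>u\}}\big]=o(J).
\end{equation}

\emph{Step 3: reduction to a single set.} Fix $\eps\in(0,1/2)$, and let $A_I:=\{F_I>\delta\}$. By \eqref{eq:F}, $\PP(A_I)\le C\delta^{-\beta}\pi_I$. Put
\[
B_I:=A_I\cap\Big(\{|f(X)-X_I\partial_If(X)|>\eps\}\cup\bigcup_{I'\ne I}A_{I'}\Big).
\]
We show that $\sum_I\PP(B_I)=o(J)$. Fix $u\in(0,\delta)$, and let $A_I'$ be the part of $A_I$ on which $F_K\le u$ for all $K\subsetneq I$. Since $F_\emptyset=\sigma\to0$, \eqref{eq:nested} gives $\sum_I\PP(A_I\setminus A_I')=o(J)$. It also shows that the events $A_I\cap A_{I'}$ with $I'\supsetneq I$ contribute $o(J)$ in total.

We group the remaining sets by their intersection $K\subsetneq I$ with $I$. On $A_I'$, Markov's inequality and \eqref{eq:slices} give
\[
\sum_{I'\not\supset I}\PP\big(A_{I'}\mid(X_i)_{i\in I}\big)\le\frac C{\delta^2}\sum_{K\subsetneq I}W_K^2\sum_{I'\supset K}c_{I'}^2\le\frac{Cu^2}{\delta^2}.
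\]
Similarly, on $A_I'$ the variable
\[
f(X)-X_I\partial_If(X)=\sum_{K\subsetneq I}X_K\sum_{S:\,S\cap I=K}a_SX_{S\setminus I}
\]
has conditional $L^2$ norm at most $\sum_{K\subsetneq I}F_K\le2^du$. Altogether,
\[
\sum_I\PP(B_I)\le o(J)+Cu^2(\delta^{-2}+\eps^{-2})\delta^{-\beta}J.
\]
As $u$ is arbitrary, the sum is $o(J)$.

The events $A_I\setminus B_I$ are disjoint, and $\{M>\delta\}=\bigcup_IA_I$. Setting
\[
\Sigma(v):=\sum_I\PP\big(A_I\cap\{|X_I\partial_If(X)|>v\}\big),
\]
we conclude that
\begin{equation}\label{eq:sandwich}
\Sigma(1+\eps)-o(J)\le\PP(|f(X)|>1,\ M>\delta)\le\Sigma(1-\eps)+o(J).
\end{equation}

\emph{Step 4: Gaussian replacement.} The polynomial $\partial_If/c_I$ does not involve the coordinates in $I$. It is constant if $|I|=d$. Otherwise, its parameters $\sigma$ and $\tau$ equal $1$ and $\tau_I$. Condition on $(X_i)_{i\in I}$ and apply \eqref{eq:inv}. This shows that replacing $\partial_If(X)$ by $\partial_If(G)$ changes $\Sigma(v)$ by at most $C\sum_I\tau_I^c\,\PP(A_I)$, which is $o(J)$ by \eqref{eq:lowinf}. Moreover, for $v\ge1/2$, \eqref{eq:F} gives
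\[
\sum_I\PP\big(F_I\le\delta,\ |X_I\partial_If(G)|>v\big)\le2^{\beta+1}\sum_I\EW[\xi_I^{\beta+1}]\,\EW(F_I\wedge\delta)^{\beta+1}\le C\delta J.
\]
Hence $|\Sigma(v)-H(v)|\le C\delta J+o(J)$. Insert this into \eqref{eq:sandwich}, use \eqref{eq:Hv}, and let $\eps\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
By Lemmas \ref{lem:nojump} and \ref{lem:jump}, and since $J\asymp H(1)$,
\[
\big|\PP(|f(X)|>1)-\phi-H(1)\big|\le(C\delta+o(1))(\phi+H(1))
\]
for every fixed $\delta\in(0,1)$. This is the first assertion. If $\tilde T_1(s)\sim\ell s^{-\alpha}$, then
\[
\tilde T_k(s)\sim\frac{\ell^k\alpha^{k-1}}{(k-1)!}\,s^{-\alpha}\log^{k-1}s,
\]
see \cite[Lemma 4.1]{JM}. Inserting this into \eqref{eq:breiman} gives \eqref{eq:explicit}.
\end{proof}

We now allow powers of the variables, terms of lower order and different distributions. Put $Z_{i,k}:=X_i^k-\EW X_i^k$ for $k\le m$. Up to its mean, every polynomial in independent $X_i$ of total degree at most $d$, and of degree at most $m$ in each variable, has the form $Q(Z)$ with $a_0=0$. For $\kappa\ne0$, let $k(\kappa)$ be the largest entry of $\kappa$, and let $\nu(\kappa)$ be the number of entries equal to it. Define
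\[
\Theta(t):=\sum_{\kappa\ne0}\Big(\frac{c_\kappa}t\Big)^{\alpha/k(\kappa)}\log^{\nu(\kappa)-1}\Big(\frac{\eul t}{c_\kappa}\Big).
\]

\begin{theorem}\label{thm:FN}
Let $\alpha>2m$, and let $X_1,\ldots,X_n$ be independent with $\PP(|X_i|\ge s)\le s^{-\alpha}$ for $s\ge1$. Let $G$ be a centered Gaussian array with the covariance of $Z$. Let $Q\ne0$ have order at most $d$ and $a_0=0$, and let $\eps\in(0,1)$ and $t\ge\sigma$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\PP(|Q(Z)|>t)\le2\,\PP\big(|Q(G)|>(1-\eps)t\big)+C_{d,m,\alpha,\eps}\,\Theta(t).
\]
\item If also $\PP(|X_i|\ge s)\ge\ell s^{-\alpha}$ for some $\ell>0$, all $s\ge1$ and all $i$, then
\[
\PP(|Q(Z)|>t)\ge c_{d,m,\alpha,\eps,\ell}\Big(\PP\big(|Q(G)|>(1+\eps)t\big)+\Theta(t)\Big).
\]
\end{enumerate}
\end{theorem}

The condition $\alpha>2m$ is also required in \cite{BS}, and the scale parameter $b$ used there is recovered by passing to $X_i/b$. The proof of (b) uses a second moment argument with truncated sections, a device familiar from $U$-statistics \cite{LZ}.

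\begin{proof}
We may assume $t=1$. Suppose that the $W_i\ge1$ are independent with $\PP(W_i\ge s)\asymp s^{-\alpha}$ for $s\ge1$. Then
\[
\PP(W^\kappa\ge s)\asymp s^{-\alpha/k(\kappa)}\log^{\nu(\kappa)-1}(\eul s),\qquad s\ge1.
\]
Indeed, replacing one factor at a time, we may take $\PP(W_i\ge s)=s^{-\alpha}$. The logarithm of the product of the $\nu(\kappa)$ highest powers then has a Gamma distribution. The remaining factor is at least $1$ and has a finite moment of some order greater than $\alpha/k(\kappa)$. Consequently, the second part of \eqref{eq:H} holds with $q'<\alpha/m$ and $\beta=\alpha+1$, and $J\asymp\Theta(1)$.

(a) On an enlarged probability space, choose $W_i\ge|X_i|$ with $\PP(W_i\ge s)=s^{-\alpha}$ for $s\ge1$, the pairs $(X_i,W_i)$ being independent. Then \eqref{eq:H} holds. If $\tau$ is small enough in terms of $\eps$, Proposition \ref{prop:trunc}(a) with $\delta=1$ gives
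\[
\PP(|R|>\eps/2)\le\PP(M>1)+C_\eps J\le C_\eps J.
\]
Proposition \ref{prop:trunc}(b) with $h=\eps/2$ now yields (a), and also
\begin{equation}\label{eq:reverse}
\PP(|Q(G)|>1+\eps)\le2\,\PP(|Q(Z)|>1)+C_\eps\Theta(1).
\end{equation}
For larger $\tau$, both inequalities are trivial by \eqref{eq:Jtau}.

(b) By \eqref{eq:reverse}, it suffices to prove $\PP(|Q(Z)|>1)\ge c\,\Theta(1)$. Choose $\Lambda\ge2$ with $\Lambda^{-\alpha}\le\ell/2$. Then $\PP(s\le|X_i|<\Lambda s)\ge\ell s^{-\alpha}/2$ for $s\ge1$. This time, let $W_i$ be the largest integer power of $\Lambda^{2m+1}$ not exceeding $1\vee|X_i|$. Again, \eqref{eq:H} holds and $J\asymp\Theta(1)$.

Given $W_i$, the variable $|X_i|/W_i$ is bounded. It falls into each of the $m+1$ separated intervals $[\Lambda^{2j},\Lambda^{2j+1})$, $0\le j\le m$, with probability at least $c$. By Lagrange interpolation, the conditional Gram matrix of $(X_i/W_i)^k$, $0\le k\le m$, is at least $c\,\mathrm{Id}$. Since $|\EW X_i^k|\le C$, the same holds for $1,Z_{i,1}/W_i,\ldots,Z_{i,m}/W_i^m$. Restricting to $\{W_i=1\}$ also shows that the covariance matrix of $Z_i$ is at least $c\,\mathrm{Id}$.

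For $|I|\le d$, let $\mathcal{W}_I$ be the $\sigma$-field generated by $(W_i)_{i\in I}$. Decompose
\[
Q(Z)=\sum_{\supp\kappa\subset I}Z_\kappa\,Q^\kappa\big((Z_j)_{j\notin I}\big),\qquad\Gamma_I^2:=\sum_{\supp\kappa\subset I}\big(W^\kappa\sigma(Q^\kappa)\big)^2,
\]
where $\sigma(Q^\kappa)$ is the Euclidean norm of the coefficients of $Q^\kappa$. Monomials with different supports are orthogonal. Taking tensor products of at most $d$ covariance matrices, we get $\EW(Q^\kappa)^2\ge c\,\sigma(Q^\kappa)^2$. The tensor product of the conditional Gram matrices over $i\in I$ then gives $\EW[Q(Z)^2\mid\mathcal{W}_I]\ge c\,\Gamma_I^2$. On the other hand, \eqref{eq:hyp} gives $\EW[|Q(Z)|^q\mid\mathcal{W}_I]\le C\Gamma_I^q$. If $\supp\kappa=I$, then $\Gamma_I\ge F_\kappa$. By the Paley--Zygmund inequality, there is thus a constant $\eta\in(0,1)$ with
\begin{equation}\label{eq:PZ}
\PP\big(|Q(Z)|>\eta F_\kappa\mid\mathcal{W}_{\supp\kappa}\big)\ge\eta.
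\end{equation}

Put $\hat F_I:=\max_{\supp\kappa=I}F_\kappa$. For $K\ge1$ and $\kappa\ne0$, let $E_\kappa$ be the event that $F_\kappa\ge1$ and $\hat F_I\le K$ for all $I\subset\supp\kappa$. Note that $\hat F_\emptyset=\sigma\le K$. By \eqref{eq:slices} and \eqref{eq:F},
\begin{align*}
J-\sum_{\kappa\ne0}\PP(E_\kappa)&\le\sum_{I\ne\emptyset}\EW\Big[\ind_{\{\hat F_I>K\}}\sum_{\supp\lambda\supset I}F_\lambda^2\Big]\\
&\le C\sum_{I\ne\emptyset}\EW\big[\hat F_I^2\ind_{\{\hat F_I>K\}}\big]\le CK^{2-q}J.
\end{align*}
Fix $K$ so that this is at most $J/2$. Let $N$ be the number of $\lambda\ne0$ with $F_\lambda\ge1$. On $E_\kappa$, \eqref{eq:slices} gives
\[
\EW[N\mid\mathcal{W}_{\supp\kappa}]\le\sum_\lambda\EW[F_\lambda^2\mid\mathcal{W}_{\supp\kappa}]\le C\sum_{I\subset\supp\kappa}\hat F_I^2\le CK^2.
\]
So there is a constant $N_0$ such that $\PP(N>N_0\mid\mathcal{W}_{\supp\kappa})\le\eta/2$ on $E_\kappa$. Together with \eqref{eq:PZ}, this gives
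\[
N_0\,\PP(|Q(Z)|>\eta)\ge\sum_{\kappa\ne0}\PP\big(E_\kappa\cap\{|Q(Z)|>\eta,\ N\le N_0\}\big)\ge\eta J/4.
\]
Finally, apply this to $\eta Q$ in place of $Q$, and note that $\Theta(1/\eta)\ge\eta^\alpha\Theta(1)$.
\end{proof}

If only Hilbert--Schmidt norms are retained, we obtain the optimal form of the bounds in \cite{BS}.

\begin{corollary}\label{cor:HS}
Under the assumptions of Theorem \ref{thm:FN}(a), suppose that $a_\lambda=0$ unless $\sum_i\lambda_i=d$. Put $\sigma_k^2:=\sum_{k(\lambda)=k}a_\lambda^2$. For $t\ge\sigma$,
\[
\PP(|Q(Z)|>t)\le C_{d,m,\alpha}\sum_{k:\,\sigma_k>0}\Big(\frac{\sigma_k}t\Big)^{\alpha/k}\log^{\lfloor d/k\rfloor-1}\Big(\frac{\eul t}{\sigma_k}\Big).
\]
None of the exponents $\lfloor d/k\rfloor-1$, $k\le\min(m,d)$, can be lowered.
\end{corollary}

The corresponding exponent in \cite[Propositions 6 and 7]{BS} is $d-k+1$.

\begin{proof}
By a union bound and scaling, we may assume that $t=1$, $\sigma\le1$ and $k(\lambda)=k$ whenever $a_\lambda\ne0$. Choose the $W_i$ as in the proof of Theorem \ref{thm:FN}(a). Lemma \ref{lem:ros} and \eqref{eq:F}, with $r=\beta+1$, give
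\[
\PP(|Q(Z)|>1)\le\PP(M>1)+\EW\big[|Q(Z)|^r\ind_{\{M\le1\}}\big]\le C(\sigma^r+\Theta(1)).
\]
Let $\chi(u):=u^{\alpha/k}\log^{\lfloor d/k\rfloor-1}(\eul/u)$. Then $\sigma^r\le\chi(\sigma)$, and the term of $\kappa$ in $\Theta(1)$ is at most $C\chi(c_\kappa)$. Since $\alpha/k>2$, we have $\chi(c_\kappa)\le C(c_\kappa/\sigma)^2\chi(\sigma)$. The bound now follows from \eqref{eq:slices}. For optimality, apply Theorem \ref{thm:FN}(b) to symmetrized Pareto variables and a single monomial with $k(\lambda)=k$ and $\nu(\lambda)=\lfloor d/k\rfloor$.
\end{proof}

\subsection{Discussion and open questions}

Let us spell out the case $d=2$. Let $A=(a_{ij})$ be a symmetric matrix with off-diagonal part $A^{\mathrm{od}}$, and put $r_i^2:=\sum_{j\ne i}a_{ij}^2$. Take i.i.d.\ standardized variables with $\PP(|X_1|>s)\sim\ell s^{-\alpha}$, $\alpha>2$, and $f(x)=\sum_{i<j}a_{ij}x_ix_j$. Theorem \ref{thm:exact} gives
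\[
\PP(|f(X)|>t)\sim\PP(|f(G)|>t)+\frac{\ell\,\EW|G_1|^\alpha}{t^\alpha}\sum_ir_i^\alpha+\frac{\alpha\ell^2}{t^\alpha}\sum_{i<j}|a_{ij}|^\alpha\log\frac t{|a_{ij}|}
\]
as $t/\|A^{\mathrm{od}}\|_\HS\to\infty$, uniformly over matrices of all sizes.

To include the diagonal, let the $X_i$ be centered and as in Theorem \ref{thm:FN}(a), with $\alpha>4$. In this case $Q(G)=\sum_{i\ne j}a_{ij}G_{i,1}G_{j,1}+\sum_ia_{ii}G_{i,2}$. By \cite{Lat}, its $L^p$ norm is at most $C(\sqrt p\,\|A\|_\HS+p\|A^{\mathrm{od}}\|_\op)$ for $p\ge2$. For $t\ge2\|A\|_\HS$, we obtain the Hanson--Wright inequality
\begin{align*}
\PP\big(&|\langle AX,X\rangle-\EW\langle AX,X\rangle|>t\big)\le C\exp\Big(-c\min\Big(\frac{t^2}{\|A\|_\HS^2},\frac t{\|A^{\mathrm{od}}\|_\op}\Big)\Big)\\
&+C\sum_i\Big(\frac{|a_{ii}|}t\Big)^{\alpha/2}+C\sum_i\Big(\frac{r_i}t\Big)^\alpha+C\sum_{i<j}\Big(\frac{|a_{ij}|}t\Big)^\alpha\log\frac t{|a_{ij}|}.
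\end{align*}
Under the assumption of Theorem \ref{thm:FN}(b), the reverse inequality holds with other constants. Indeed, the variances of the $G_{i,k}$ are then bounded below, and the two sums in $Q(G)$ are its even and odd parts. So the moment bound is two-sided, and the Paley--Zygmund inequality bounds the Gaussian term from below. This answers, up to constants, the question about a heavy-tailed Hanson--Wright inequality raised in \cite[Section 3.2]{BS}.

The assumption $\EW|X_1|^\alpha=\infty$ cannot be dropped from Theorem \ref{thm:exact}. Suppose that $\tilde T_1(s)\sim\ell s^{-\alpha}\log^{-2}s$, and let $f(x)=x_1x_2$. Then
\[
\tilde T_2(t)\le2\,\EW\big[\tilde T_1(t/|X_2|)\ind_{\{0<|X_2|\le\sqrt t\}}\big]+\tilde T_1(\sqrt t)^2=O(\tilde T_1(t)).
\]
The right-hand side of \eqref{eq:main} is at least $\tilde T_2(t)+2\,\PP(|G_1|\ge1)\tilde T_1(t)$, so it is not asymptotic to $\tilde T_2(t)$.

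Several cases are not covered. We have no exact formula for one-sided tails or for polynomials with diagonal or lower-order terms. For the latter, Theorem \ref{thm:FN} gives bounds up to constants only. We also do not treat $\alpha\le2m$, where the covariance of $Z$ need not exist.

\end{document}
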